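# A Random Trial Step Globalizes Semismooth Newton-Type Methods for Uniform P Complementarity Problems and Regular Piecewise Smooth or Semialgebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Newton direction computed from one generalized Jacobian need not be a descent direction, and a line search along such directions can stall at a kink. This paper shows that a random first trial step removes the difficulty. The equation may be any composition of smooth, piecewise smooth and locally Lipschitz semialgebraic maps. It is assumed to be locally bi-Lipschitz, with uniformly nonsingular generalized Jacobians, on a bounded level set. The line search has a summable, polynomially decaying slack, and the regularization factor is zero or tends to zero. Under these assumptions, a Shamanskii-like Levenberg–Marquardt method converges superlinearly to a solution with probability one, however the generalized Jacobians are selected. In particular, it solves the modulus equation of every continuously differentiable uniform P complementarity problem from every starting point. The published deterministic method, in contrast, fails on an open set of starting points of some P-matrix problem, whatever its parameters.

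**Index Terms**—Global convergence, Levenberg–Marquardt method, nonlinear complementarity problem, random line search, semismooth Newton method.

## I. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem (NCP) asks for $z$ with
$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0.\tag{1}$$
The modulus substitution $z=x+|x|$ (see [2]) turns (1) into
$$H(x):=F(x+|x|)+x-|x|=0.\tag{2}$$

Ding, Fang, Wang and Sheng [1] apply to (2) the Shamanskii-like Levenberg–Marquardt (LM) method of [3]. Their method, called NSLM, takes one generalized Jacobian $V_k$, sets $x_{k,0}=x_k$, and computes
$$d_{k,i}=-(V_k^TV_k+t_kI)^{-1}V_k^TH(x_{k,i}),\qquad x_{k,i+1}=x_{k,i}+d_{k,i}\tag{3}$$
for $0\le i<r$. Write $H_k=H(x_k)$. If these steps do not reduce the residual enough, NSLM backtracks along a direction $d$ until
$$\|H(x_k+\alpha d)\|^2\le(1+\omega_k)\|H_k\|^2-\alpha^2\big(\xi_0\|d\|^2+\xi_1\|H_k\|^2\big).\tag{4}$$
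The summable slack $\omega_k$ goes back to Li and Fukushima [4].

Theorem 2 of [1] asserts global convergence. This would be remarkable. The local theory of semismooth Newton methods is classical [5], but the established globalizations need more than a line search along the Newton direction:

- Damped B-differentiable Newton methods solve nonlinear subproblems and impose conditions at the limit point or on an iteration function [6], [7].
- Path search follows a piecewise linear model [8], and polyhedral Newton-min methods add inequalities to the subproblem [9].
- Other methods use a differentiable merit function [10], smooth the Jacobian [11], or exploit an underlying objective function [12].
- For piecewise linear equations one can step to, or just beyond, the next kink [13], [14]. Corners then need nondegeneracy or perturbation.

The proof in [1] relies on its Lemma 5, a continuity property of the generalized Jacobian that fails at kinks. The theorem itself is also false, as Theorem 3 below shows. The question behind it remains: can the choice of step lengths alone make the semismooth Newton method globally convergent?

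This paper answers the question affirmatively for regular equations of *finite depth*. This class contains all compositions of $C^1$, piecewise $C^1$ and locally Lipschitz semialgebraic maps. The acceptance test (4) is kept, with $\omega_k$ decaying at most polynomially, and the regularization factor is zero or tends to zero. On an arbitrarily small fraction of the iterations, backtracking starts from a random step. The method never locates a kink and never perturbs an iterate or a direction.

Random points on a search segment have been used in nonsmooth minimization [15], where the sampled gradients are averaged. Nothing is averaged here, and the iterates may remain on kinks, so genericity arguments do not apply. The proof is instead an induction over the scales of a corner, modeled on Federer's dimension reduction [16].

Section II introduces finite depth. Section III states the method, and Section IV proves its convergence. Section V gives counterexamples, and Section VI concludes.

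## II. PRELIMINARIES

Norms are Euclidean, and $\partial H$ is Clarke's generalized Jacobian [17]. A *pair* $(H,\mathcal J)$ consists of a locally Lipschitz map $H$ between Euclidean spaces and nonempty, locally bounded sets of matrices $\mathcal J(x)$. Put
$$\Delta_a(x,u)=\frac{H(x+au)-H(x)}{a}.$$

**Definition 1:** The pair has *finite depth at $\bar x$* if there are finitely many functions $g_1,\dots,g_\nu\ge0$, defined near $\bar x$, with the following property. For every $\eta>0$ there is $R>1$ such that
$$\|\Delta_a(x,u)-\Delta_{a'}(x,u)\|\le\eta,\qquad\|\Delta_a(x,u)-Vu\|\le\eta\tag{5}$$
whenever

- $\|x-\bar x\|\le1/R$, $\|u\|\le1$ and $0<a\le a'\le1/R$;
- $V\in\mathcal J(x+au)$;
- no $g_i(x)$ lies in $[a/R,Ra']$.

Thus semismoothness holds uniformly in the base point $x$, except at finitely many scales $g_i(x)$. For (2), these scales are the numbers $|x_i|$. By rescaling, the bound on $\|u\|$ can be replaced by any constant.

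**Lemma 1:** The following statements hold:

1) Suppose that, near $\bar x$, $H$ is a continuous selection of $C^1$ maps $H^1,\dots,H^\nu$, and
$$\mathcal J(x)\subset\operatorname{co}\{(H^i)'(x):H^i(x)=H(x)\}.$$
Then $(H,\mathcal J)$ has finite depth at $\bar x$.

2) Finite depth is preserved by stacking maps, by taking convex hulls or nonempty subsets of $\mathcal J(x)$, and by composition, with $\mathcal J_{G\circ H}(x)=\mathcal J_G(H(x))\mathcal J_H(x)$.

*Proof.* 1) Let $g_i(x)=\|H^i(x)-H(x)\|$ and $A_i=(H^i)'(\bar x)$. The $g_i$ are Lipschitz. Hence, for large $R$, a piece with $g_i(x)>Ra'$ is inactive within distance $a'$ of $x$.

Every piece active at $x+su$, with $s\in[a,a']$, therefore has $g_i(x)<a/R$. For such a piece, $\|\Delta_s(x,u)-A_iu\|\le\eta_R$, where $\eta_R\to0$ as $R\to\infty$. Together with continuity of the $(H^i)'$, this gives the second inequality in (5).

The connected set $\{\Delta_s(x,u):a\le s\le a'\}$ is covered by $\nu$ balls of radius $\eta_R$. Its diameter is thus at most $2\nu\eta_R$, which gives the first inequality.

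2) Only composition needs comment. Use the scales of $H$ at $x$ together with those of $G$ at $H(x)$. One has
$$\Delta^{G\circ H}_a(x,u)=\Delta^G_a\big(H(x),\Delta^H_a(x,u)\big),$$
and $\Delta_a^G$ is uniformly Lipschitz in its second argument. Both inequalities follow by the triangle inequality. □

**Lemma 2:** If $H$ is locally Lipschitz and semialgebraic, then $(H,\partial H)$ has finite depth at every point.

*Proof.* By [18], $H$ is semismooth: $H(x+h)-H(x)-Vh=o(\|h\|)$ for $V\in\partial H(x+h)$. Consequently,
$$(H\circ c)'(s)=V(s)c'(s)\tag{6}$$
for every $C^1$ curve $c$ and every continuous selection $V(s)\in\partial H(c(s))$.

For $x$ in a compact ball about $\bar x$ and $s\in(0,1]$, define
$$e(x,s)=\max\{\|\Delta_s(x,u)-Vu\|:\|u\|\le1,\ V\in\partial H(x+su)\}.$$
Choose semialgebraic maximizers $u(x,s)$ and $V(x,s)$, and put $w=\Delta_s(x,u)$. By cell decomposition [19], finitely many semialgebraic functions $g_i(x)$ cut $(0,1)$ into intervals on which $e$ and all components of $u,V,w$ are $C^1$ and monotone in $s$.

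On these intervals, (6) gives $(sw)'=V(su)'$, that is, $Vu-w=s(w'-Vu')$. Since $u,V,w$ are bounded and piecewise monotone,
$$\int_0^1e(x,s)\,\frac{ds}s\le C$$
with $C$ independent of $x$.

Let $E(R)$ be the supremum of $e(x,s)$ over all $x$ and $s\le1/R$ such that $[s/R,Rs]$ contains no $g_i(x)$. Monotonicity of $e$ gives $E(R)\le C/\ln R$. A semialgebraic function that tends to zero does so at a power rate, so $E(R)\le C'R^{-\kappa}$ for some $\kappa>0$. This proves the second inequality in (5).

Along a fixed ray, (6) gives $\|\partial_s\Delta_s(x,u)\|\le e(x,s)/s$ for all but finitely many $s$. Hence
$$\|\Delta_a(x,u)-\Delta_{a'}(x,u)\|\le\int_a^{a'}\big[E(Rs/a)+E(Ra'/s)\big]\frac{ds}s\le\frac{2C'}{\kappa R^\kappa}.\qquad\square$$

For every $C^1$ map $F$, these lemmas cover (2) and the minimum map $\min(z,F(z))$. They also cover the normal map $F(\Pi x)+x-\Pi x$, where $\Pi$ projects onto a closed convex semialgebraic set, such as a second-order or semidefinite cone.

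## III. RNSLM METHOD

The randomized method is called RNSLM. Its first trial steps $\tau_0,\tau_1,\dots$ are independent. Each equals $1$ with probability $1-\theta$. Otherwise it equals $e^{1-1/U}$, with $U$ uniform on $(0,1)$. On $(0,1)$, its law therefore has density
$$\frac{\theta}{\alpha\,(1+\ln(1/\alpha))^2}.\tag{7}$$

**Algorithm RNSLM**

**Input** A point $x_0$; an integer $r\ge1$; $\rho,v\in(0,1)$; $\theta\in(0,1]$; $\delta\in[1,2]$; $\xi_0,\xi_1\ge0$; a sequence $\mu_k\ge0$ with $\mu_k\to0$; and a summable sequence $\omega_k>0$ with $\omega_k\ge k^{-\beta}$ for some $\beta$ and all large $k$.

**Step 1** If $H_k=0$, stop. Otherwise select $V_k\in\mathcal J(x_k)$ and put $t_k=\mu_k\|H_k\|^\delta$.

**Step 2** Compute $x_{k,r}$ from (3).

**Step 3** If $\|H(x_{k,r})\|\le\rho\|H_k\|$, put $x_{k+1}=x_{k,r}$ and go to Step 5.

**Step 4** Let $\alpha_k$ be the first of $\tau_k,\tau_kv,\tau_kv^2,\dots$ that satisfies (4) with $d=d_{k,0}$. Put $x_{k+1}=x_k+\alpha_kd_{k,0}$.

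**Step 5** Increase $k$ by one and return to Step 1.

The choice $r=1$, $\mu_k=0$ is the damped semismooth Newton method. The selection $V_k$ may be any Borel function of the *history* $(\tau_0,\dots,\tau_{k-1})$. After a stop, the iterates are taken to be constant.

Step 4 terminates because $\omega_k>0$. All iterates lie in
$$\mathcal L=\Big\{x:\|H(x)\|^2\le\|H_0\|^2\textstyle\prod_k(1+\omega_k)\Big\}.$$

**Assumption 1:** The map $H:\mathbb R^n\to\mathbb R^n$ satisfies the following conditions:

1) $\mathcal L$ is bounded, and $(H,\mathcal J)$ has finite depth at each of its points;
2) $H$ is bi-Lipschitz on a neighborhood of each point of $\mathcal L$;
3) the matrices in $\mathcal J(x)$, $x\in\mathcal L$, have uniformly bounded inverses.

The local analysis is standard.

**Lemma 3:** Under Assumption 1 there is $c>0$ with the following property. Once $\|H_k\|\le c$, Step 3 succeeds at every further iteration, and the iterates converge Q-superlinearly to a zero $x^*$.

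The order is at least two if $H(x)-V(x-x^*)=O(\|x-x^*\|^2)$ for $V\in\mathcal J(x)$. It is at least $r+1$ if, near $x^*$, $\mathcal J=\{H'\}$ and $H'$ is Lipschitz.

*Proof.* The zeros in $\mathcal L$ are isolated, hence finite in number. By compactness, a point of $\mathcal L$ with sufficiently small residual is close to one of them, say $x^*$.

Put $e=x_k-x^*$. Definition 1, with $x=\bar x=x^*$, gives $H_k-V_ke=o(\|e\|)$. The matrix applied to the residual in (3) is $-V_k^{-1}+O(\|e\|)$. Thus $x_{k,1}-x^*=o(\|e\|)$, and this is $O(\|e\|^2)$ under either additional hypothesis.

Each further inner step multiplies the error by $O(1)$, and by $O(\|e\|)$ in the smooth case. Residual and error are comparable near $x^*$, so Step 3 succeeds. □

## IV. RNSLM METHOD AND GLOBAL CONVERGENCE

Assumption 1 is in force throughout Lemmas 4–8. Fix a point $\bar x\in\mathcal L$ with $H(\bar x)\ne0$, and put
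$$y=-H(\bar x),\qquad b=\|y\|.$$
The aim is to show that the method leaves $\bar x$ with a probability that is not too small.

To avoid repeated extraction of subsequences, fix a nonprincipal ultrafilter on the index $j$. All limits in $j$, the symbols $o$ and $O$, and the phrase "almost all $j$" refer to it.

The following *diagonal principle* is used. If each of the conditions $C_1,C_2,\dots$ holds for almost all $j$, then there is $l(j)\to\infty$ such that $C_1,\dots,C_{l(j)}$ hold at $j$. One takes the largest $l\le j$ with this property.

A *scale* is a positive sequence $\sigma=(\sigma^j)$. Write $\sigma\ll s$ if $\sigma^j/s^j\to0$. Two scales are *comparable* if their ratio has a finite positive limit.

**Definition 2:** Let $x^j\to\bar x$ and $\sigma^j\to0$. The *model* of $(x^j)$ at scale $\sigma$ consists of the map
$$K(u)=\lim_j\Delta_{\sigma^j}(x^j,u)$$
and the sets $\mathcal K(u)$ of all limits of matrices $V^j\in\mathcal J(x^j+\sigma^ju^j)$ with $u^j\to u$.

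A point $p$ is an *apex* if, for all $u$, all $\lambda>0$ and all $V\in\mathcal K(u)$,
$$K(p+\lambda(u-p))-K(p)=\lambda\big(K(u)-K(p)\big),\qquad V(u-p)=K(u)-K(p).\tag{8}$$
The scale $\sigma$ is *critical* for $(x^j)$ if $0$ is not an apex.

The map $K$ is bi-Lipschitz, and hence onto $\mathbb R^n$ by invariance of domain. Replacing $x^j$ by $x^j+\sigma^j(u+o(1))$ recenters the model at $u$. Replacing $\sigma$ by a comparable scale dilates it.

By (5), every critical scale is comparable to one of the sequences $g_i(x^j)$. There are thus at most $\nu$ pairwise incomparable critical scales.

**Lemma 4:** If $p$ and $p'$ are apexes, then for all $u$, all $\lambda\in\mathbb R$ and all $V\in\mathcal K(u)$,
$$K(u+\lambda(p'-p))=K(u)+\lambda\big(K(p')-K(p)\big),\qquad V(p'-p)=K(p')-K(p).\tag{9}$$
The apexes form an affine subspace, possibly empty.

*Proof.* The map $K$ conjugates dilations about an apex to dilations about its image. The dilation by $1/(1-\lambda)$ about $p$, followed by the dilation by $1-\lambda$ about $p'$, is the translation by $\lambda(p'-p)$. This proves the first identity for $\lambda<1$, and taking inverses proves it for all $\lambda$.

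The second identity is the difference of the second parts of (8) for $p$ and $p'$. Finally, (8) and (9) show that $p+\lambda(p'-p)$ is an apex. □

**Lemma 5:** Let $\sigma\ll s\le1$, and suppose that no scale $a$ with $\sigma\ll a\ll s$ is critical for $(x^j)$. Then the models at all these scales have the same map $K_0$, and
$$K_0(u)=\lim_{\lambda\to\infty}\lim_j\Delta_{\lambda\sigma^j}(x^j,u)=\lim_{\lambda\downarrow0}\lim_j\Delta_{\lambda s^j}(x^j,u).\tag{10}$$

*Proof.* Suppose first that no $g_i(x^j)$ lies strictly between $\sigma$ and $s$ in the sense of $\ll$. Take any intermediate scale $a$. For given $\eta$, the first inequality in (5) applies to $(\lambda\sigma^j,a^j)$ when $\lambda$ is large, and to $(a^j,\lambda s^j)$ when $\lambda$ is small. Hence the model map at $a$ equals both limits in (10).

In general, split the range at the finitely many scales $g_i(x^j)$. The model map at each splitting scale is positively homogeneous. The two limits formed at that scale therefore agree. □

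Now fix $\varepsilon>0$ and integers $k_j\ge j$. For a history $h$ of length $k$, let $P_N(h)$ be the conditional probability that
$$\|H_l\|\le b-1/N\quad\text{for some }l\in[k,k+N].$$
This probability is nondecreasing in $N$.

**Definition 3:** A sequence of histories $h^j$ is *stalled* if its lengths are $k_j(1+o(1))$, its current iterates $x^j$ tend to $\bar x$, and
$$P_N(h^j)\le k_j^{-\varepsilon+o(1)}\quad\text{for every fixed }N.$$
Its *direction* is the limit $d$ of the current search directions.

Since $t_k\to0$, the direction satisfies
$$Vd=y,\tag{11}$$
where $V$ is the limit of the selected matrices and is nonsingular. Step 3 fails at $h^j$ for almost all $j$, since otherwise $P_N(h^j)=1$ for large $N$.

For $0\le m\le\nu$, define the scale $\phi_m^j=k_j^{\,m-\nu-\beta-1}$. Then $\phi_{m-1}\ll\phi_m$, and every $\phi_m$ is negligible compared with the slack $\omega_k$ at times $k=k_j(1+o(1))$.

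Given a stalled sequence with iterates $x^j$ and a scale $\sigma\ll1$, call a point $u$ *reached* if some stalled sequence has iterates $x^j+\sigma^j(u+o(1))$. By the diagonal principle, the set $\Omega$ of reached points is closed.

**Lemma 6:** Let $\phi_0\le\sigma\ll1$, let $u$ be reached by a sequence with direction $d$, and let $\lambda>0$. Then $u+\lambda d$ is reached if either

1) $\langle y,K(u+\lambda d)-K(u)\rangle>0$, or
2) $\sigma=\phi_m$ for some $m$.

*Proof.* Let $h^j$ reach $u$, and put
$$T^j=\big[\lambda\sigma^j,\ \lambda\sigma^j(1+1/\ln k_j)\big].$$
Uniformly for $\alpha\in T^j$, the step of length $\alpha$ changes the squared residual by
$$-2\sigma^j\langle y,K(u+\lambda d)-K(u)\rangle+o(\sigma^j).$$
The last term of (4) is $o(\sigma^j)$. Hence all these steps satisfy (4), by descent in case 1 and by the slack in case 2.

By (7), the first trial step lies in $T^j$ with probability $\pi_j\ge\mathrm{const}/\ln^3k_j$. Choose $N_j\to\infty$ so slowly that $P_{N_j+1}(h^j)\le k_j^{-\varepsilon+o(1)}$. Conditioning on the next trial step gives
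$$P_{N_j+1}(h^j)\ge\pi_j\inf_{\alpha\in T^j}P_{N_j}(h^j,\alpha).$$
Thus some $\alpha^j\in T^j$ has $P_{N_j}(h^j,\alpha^j)\le k_j^{-\varepsilon+o(1)}$. The extended histories are stalled and reach $u+\lambda d$. □

For $x^j\to\bar x$ and a scale $s\le1$, the *depth of $(x^j)$ below $s$* is the largest number of pairwise incomparable critical scales $a\ll s$ of any sequence $x^j+o(s^j)$. It is at most $\nu$.

The next lemma is the core of the proof. It says that moves which are invisible at scale $s$ can produce the correct direction at that scale.

**Lemma 7:** Let $\phi_m\ll s\le1$, and let a stalled sequence have iterates $x^j$ of depth at most $m$ below $s$. Then there is a stalled sequence with iterates $x^j+o(s^j)$ whose direction $d$ satisfies
$$\lim_{\lambda\downarrow0}\lim_j\Delta_{\lambda s^j}(x^j,d)=y.\tag{12}$$

*Proof.* The proof is by induction on $m$. Let $\sigma$ be the largest of $\phi_m$ and those critical scales $g_i(x^j)$ that are $\ll s$. Then Lemma 5 applies to $\sigma$ and $s$, and it suffices to obtain $K_0(d)=y$.

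Let $K$ be the model map at scale $\sigma$, let $L$ be its set of apexes, and let $\Omega$ be the reached set. Note that $0\in\Omega$.

*(a) Leaving the apexes.* Suppose that $0\in L$. Then $\sigma$ is not critical, so $\sigma=\phi_m$. Let $d$ be the direction of the given sequence.

If $d\in L$, then (9) and (11) give $K(\lambda d)=\lambda y$ for all $\lambda$. By (10), $K_0(d)=y$, and the proof is finished. If $d\notin L$, then $d$ is reached by case 2 of Lemma 6. It can therefore be assumed that $\Omega\setminus L\ne\emptyset$.

*(b) Correct directions away from the apexes.* Let $u\in\Omega\setminus L$ be reached by iterates $z^j$. The scale $\sigma$ is critical for every sequence $z^j+o(\sigma^j)$, and each such sequence has the form $x^j+o(s^j)$. Hence $m\ge1$, so the case $m=0$ has already been settled in (a). Moreover, $(z^j)$ has depth at most $m-1$ below $\sigma$.

Since $\phi_{m-1}\ll\sigma$, the induction hypothesis applies. It shows that $u$ is reached by a sequence whose direction $d$ satisfies
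$$K'(u;d)=y.\tag{13}$$
By case 1 of Lemma 6, $u+\lambda d\in\Omega$ for all small $\lambda>0$.

*(c) Stepping over the apexes.* For $u\in\Omega\setminus L$, define the path
$$\gamma_u(\lambda)=K^{-1}(K(u)+\lambda y),\qquad\lambda\ge0.$$
The claim is that some reached point has a path that misses $L$.

Suppose that $\gamma_u(\lambda_0)=p\in L$, where necessarily $\lambda_0>0$. Put $w=(p-u)/\lambda_0$. Homogeneity about $p$ gives
$$K(p-\lambda w)=K(p)-\lambda y\qquad(\lambda\ge0).\tag{14}$$
Thus $K'(u;w)=y$. Because $K$ is bi-Lipschitz, the direction in (13) equals $w$.

Since $K(p)-K(u)=\lambda_0y$, case 1 of Lemma 6 also allows a slightly longer step. Hence $u'=p+\eta w$ is reached for some $\eta>0$.

Suppose that $\gamma_{u'}(\lambda)=p'\in L$ for some $\lambda\ge0$. By (9) and (14),
$$K(p'-\lambda w)=K(p')-\lambda y=K(u').$$
Injectivity gives $p'-p=(\eta+\lambda)w$. The line through $p$ in direction $w$ then lies in $L$, which contradicts $u\notin L$. So $\gamma_{u'}$ misses $L$, and the claim follows.

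*(d) Following the path.* Let $\gamma=\gamma_{u_0}$ miss $L$, with $u_0\in\Omega$. Put
$$D(\lambda)=\operatorname{dist}\big(K(u_0)+\lambda y,\ K(\Omega)\big).$$
On a compact interval of $\lambda$, this ray stays at a positive distance from the closed set $K(L)$. While $D(\lambda)$ is below that distance, a nearest point has the form $K(u)$ with $u\in\Omega\setminus L$.

Part (b) then gives $D(\lambda+\eta)\le D(\lambda)+o(\eta)$ as $\eta\downarrow0$. Since $D$ is continuous and $D(0)=0$, it follows that $D\equiv0$. Thus the whole path $\gamma$ is reached.

*(e) Passing to a larger scale.* Apply the diagonal principle to sequences that reach $\gamma(1),\gamma(2),\dots$, and let $l(j)\to\infty$ slowly. This gives a scale $a^j=l(j)\sigma^j$ with $\sigma\ll a\ll s$, and a stalled sequence with iterates $x^j+a^jw^j$.

Since $\|\gamma(l)\|=O(l)$ and $K(\gamma(l))=K(u_0)+ly$, the vectors $w^j$ are bounded and $\Delta_{a^j}(x^j,w^j)\to y$. Their limit $w$ therefore satisfies $K_0(w)=y$.

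The scale $a$ is not critical. By (8), the limit $V$ of the matrices selected in the new sequence satisfies $Vw=K_0(w)=y$. By (11), the direction of this sequence is $w$. This proves (12). □

**Lemma 8:** No stalled sequence exists.

*Proof.* Suppose that one exists, and apply Lemma 7 with $s=1$ and $m=\nu$. This gives a stalled sequence $h^j$ whose direction satisfies $H'(\bar x;d)=y$. Hence
$$\|H(\bar x+\alpha d)\|^2=(1-2\alpha)b^2+o(\alpha).$$
Fix a small $\bar\alpha>0$ and then a large $N$. For almost all $j$, every step $\alpha\in[\bar\alpha,2\bar\alpha]$ satisfies (4) and gives a residual of at most $b-1/N$. So $P_N(h^j)$ is bounded below by a positive constant, which contradicts Definition 3. □

**Theorem 1:** Under Assumption 1, for every selection rule, the iterates of RNSLM converge with probability one to a zero of $H$, at the rates in Lemma 3.

Let $T$ be the first index with $\|H_T\|\le c$, where $c$ is the constant of that lemma. For every $\varepsilon\in(0,1/2)$ and all sufficiently large $k$,
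$$\Pr(T>k)\le\exp(-k^{1-2\varepsilon}).\tag{15}$$

*Proof.* First, there is an $N$ with the following property. After any history of length $k\ge N$ with $\|H_k\|\ge c$, the residual falls to $\|H_k\|-1/N$ or below within $N$ iterations with conditional probability at least $k^{-\varepsilon}$.

Indeed, otherwise each $N=j$ would provide a violating history, of some length $k_j\ge j$. Their iterates would have a limit $\bar x\in\mathcal L$ with $\|H(\bar x)\|\ge c$. These histories would be stalled at $\bar x$, contrary to Lemma 8.

The increases of $\|H_k\|$ are at most $\omega_k\|H_k\|/2$, so their sum has a deterministic bound. The sum of the decreases therefore has a deterministic bound $W$ as well.

Divide the iterations from $N$ to $k$ into $\lfloor k/N\rfloor-1$ blocks of length $N$. At most $NW$ blocks can contain a fall of $1/N$. Before time $T$, each block contains one with conditional probability at least $k^{-\varepsilon}$. Hence
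$$\Pr(T>k)\le\Pr\big(\operatorname{Bin}(\lfloor k/N\rfloor-1,\ k^{-\varepsilon})\le NW\big).$$
Chernoff's bound gives (15). Thus $T$ is finite almost surely, and Lemma 3 applies. □

**Theorem 2:** Let $F$ be a $C^1$ uniform P-mapping, that is,
$$\max_i\,(z_i-z_i')\big(F_i(z)-F_i(z')\big)\ge\kappa\|z-z'\|^2$$
for some $\kappa>0$ and all $z,z'$. Apply RNSLM to (2), with any matrices
$$V_k=F'(z_k)(I+S_k)+I-S_k,\qquad S_k\in\partial|x_k|,\quad z_k=x_k+|x_k|.\tag{16}$$
Then, from every starting point, $z_k$ converges with probability one to the unique solution $z^*$ of (1), and $x_k$ converges Q-superlinearly.

If $F'$ is locally Lipschitz, the order is at least two. If also $z^*+F(z^*)>0$, the order is at least $r+1$.

*Proof.* Lemma 1 gives finite depth.

Let $z=x+|x|\ne0$ and take $z'=0$. A maximizing index has $z_i>0$, so $F_i(z)=H_i(x)$. Hence $\kappa\|z\|\le\|H(x)\|+\|F(0)\|$. Since $|x|-x=F(z)-H(x)$, all level sets are bounded.

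Differentiation gives $\max_ip_i(F'(z)p)_i\ge\kappa\|p\|^2$ for all $p$. Let $V$ be as in (16), suppose $Vh=0$, and put $p=(I+S)h$. Then
$$p_i(F'(z)p)_i=-(1-S_{ii}^2)h_i^2\le0\quad\text{for every }i.$$
Thus $p=0$ and $(I-S)h=0$, so $h=0$.

The matrices (16) are therefore nonsingular, and compactness bounds their inverses on $\mathcal L$. They include Clarke's generalized Jacobian, so $H$ is locally bi-Lipschitz by Clarke's inverse function theorem [17].

Theorem 1 now applies. The additional hypotheses imply those of Lemma 3, because $z^*+F(z^*)=2|x^*|$. Uniqueness follows by applying the uniform P inequality to two solutions. □

## V. COUNTEREXAMPLES

The first result shows that no choice of step lengths can repair NSLM while its factor $\mu>0$ is kept constant. The symbol $F_k$ in the algorithm of [1] is read as the residual $H_k$.

**Theorem 3:** Let $\mu>0$, $\delta\in[1,2]$, $r\ge1$ and a summable sequence $\omega_k\ge0$ be given. There are a $3\times3$ P-matrix $M$, a vector $q$ and a nonempty open set of starting points with the following property.

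Consider (2) with $F(z)=Mz+q$. Use (3) with $t_k=\mu\|H_k\|^\delta$ and matrices (16) with $(S_k)_{ii}\in\{-1,0,1\}$. Then every sequence with
$$x_{k+1}\in\operatorname{co}\{x_{k,0},\dots,x_{k,r}\},\qquad\|H_{k+1}\|^2\le(1+\omega_k)\|H_k\|^2$$
satisfies $\inf_k\|H_k\|>0$ and $\inf_k\|V_k^TH_k\|>0$.

This includes NSLM with the value $(S_k)_{ii}=0$ used at kinks in [1].

*Proof.* Put
$$B=3\cdot20^r\prod_k(1+\omega_k)^{1/2},\qquad m=4B^3,\qquad p=\frac1{2m},\qquad Q=15B.$$
For small $\epsilon>0$, define $s$ by $\mu s^\delta=4\epsilon^2$, and let
$$M=\begin{pmatrix}p&0&1\\ 1/2&\epsilon&1\\0&0&m\epsilon\end{pmatrix},\qquad q=s\begin{pmatrix}-Q\\1-Q\\1\end{pmatrix}.$$
All principal minors of $M$ are positive.

Write $u=2x/s$ and $H(x)=sG(u)$. On the convex set
$$\mathcal R=\{u:u_2-u_1\ge Q,\ u_2>0,\ u_3>0\},$$
with $u_1^\pm=\max(\pm u_1,0)$, one has
$$G_1=pu_1^+-u_1^-+u_3-Q,\qquad G_2=\tfrac12u_1^++\epsilon u_2+u_3+1-Q,\qquad G_3=1+m\epsilon u_3.$$
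Thus $G_3\ge1$ and $h:=G_2-G_1\ge1+|u_1|/4$ on $\mathcal R$.

Let $u\in\mathcal R$ and $\|G(u)\|\le b\le B$. Then $h\le\sqrt2\,b$, $|u_1|\le6b$, $|u_3-Q|\le7b$ and $G_3=1+O(\epsilon)$.

Consider a step (3) from $u$, with the Jacobian and LM parameter frozen at a point of $\mathcal R$ where $\|G\|\le B$. In the variable $u$, this step minimizes
$$\|G(u)+Ad\|^2+\tau\epsilon^2\|d\|^2$$
for some $\tau\in[1,B^2]$. The last two columns of $A$ are those of $M$. The first is $(a_1,a_2,0)^T$, where $(a_1,a_2)$ is one of
$$(1,0),\qquad\big(\tfrac{1+p}2,\tfrac14\big),\qquad\big(p,\tfrac12\big).$$
In each case $\tfrac14\le|a_1-a_2|\le1$.

Write the first two components of $G+Ad$ as $\epsilon w_1$ and $\epsilon w_2$. The normal equations become
$$G_1+a_1d_1+d_3=\epsilon w_1,\qquad G_2+a_2d_1+\epsilon d_2+d_3=\epsilon w_2,$$
$$a_1w_1+a_2w_2=-\tau\epsilon d_1,\qquad w_2=-\tau d_2,\qquad w_1+w_2+m(G_3+m\epsilon d_3)=-\tau\epsilon d_3.$$
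This linear system in $(d,w_1,w_2)$ is nonsingular at $\epsilon=0$. Hence, uniformly up to $O(\epsilon)$,
$$d_1=\frac h{a_1-a_2},\qquad d_3=-G_1-a_1d_1,\qquad d_2-d_1=\frac{ma_1/\tau-h}{a_1-a_2}.$$

In the first two cases, $a_1>a_2$ and $ma_1/\tau\ge2B$. In the third, $a_1<a_2$ and $ma_1/\tau\le\tfrac12$. Since $1\le h\le\sqrt2\,B$, it follows for small $\epsilon$ that
$$d_2-d_1>0,\qquad|d_1|\le6b,\qquad|d_3|\le7b.$$
Consequently $u_2+d_2\ge Q-12b>0$ and $u_3+d_3\ge Q-14b>0$. Thus $u+d\in\mathcal R$, and $\|G(u+d)\|\le20b$.

Take any starting point in the interior of $\mathcal R$ with $\|G\|<3$. The point $(0,Q+1,Q)$ is an example. The residual condition gives $\|G\|\le B/20^r$ at every outer iterate. By induction, all inner and outer iterates remain in $\mathcal R$.

Therefore $\|H_k\|\ge s$. Only three matrices $V_k$ occur, and they are nonsingular. □

Removing the regularization is not enough either, at least with the slack used in the experiments of [1].

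**Example 1:** Let $F(z)=(z_1-1,\ 9z_1+z_2)$, which is a uniform P-mapping. Then
$$H(x)=(2x_1-1,\ 18x_1^++2x_2).$$
Take Newton directions, $r=1$ and $\tau_k=1$. As in [1], take $v=\tfrac12$, $\xi_0=\xi_1=0.05$ and $\omega_k=0.01^k/10$.

Put $a_k=4^{-k-1}$ and $h_k=\prod_{l\ge k}(1-a_l)^{-1}$, and suppose $x_k=\tfrac12(1-h_k,\ h_k)$. Then $H_k=h_k(-1,1)$.

Since $1/h_k\ge1-\tfrac43a_k$, a trial step $\alpha\ge2a_k$ gives $2x_1\ge h_k\alpha/3$. Its squared residual is at least
$$h_k^2\big[(1-\alpha)^2+(1+2\alpha)^2\big]\ge(1+\alpha)\|H_k\|^2.$$
It is rejected because $\alpha>\omega_k$. The step $a_k$ is accepted and gives $x_{k+1}=\tfrac12(1-h_{k+1},\ h_{k+1})$. The iterates converge to $(0,\tfrac12)$, where $H=(-1,1)$.

Finally, condition 2 of Assumption 1 cannot be dropped. The construction uses the two-cycles by which Ben Gharbia and Gilbert [20] characterize P-matrices.

**Example 2:** Let all principal minors of $M$ be nonzero, with at least one negative. Then two orthants sharing a facet $x_i=0$ have Jacobians $V_\pm$ of (2) with determinants of opposite signs.

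Choose $\bar x$ in the relative interior of that facet. Choose $q$ so that $H(\bar x)=\eta V_+e_i$, with $\eta>0$ small. The two Newton points $N_\pm=\bar x-V_\pm^{-1}H(\bar x)$ have $i$th coordinates $-\eta$ and $-\eta\det V_+/\det V_-$. Each therefore lies in the other's orthant.

The segment $[N_+,N_-]$ contains no solution and is invariant under all damped Newton steps with these Jacobians. Together with Theorem 2, this gives a characterization. Among matrices with nonzero principal minors, step lengths can make the method converge for every $q$, every start and every selection rule exactly when $M$ is a P-matrix.

## VI. CONCLUSIONS

For regular equations of finite depth, a non-monotone line search with one random number per iteration globalizes the semismooth Newton method. The same holds for its Shamanskii-like LM variants with vanishing regularization, and the local order is unchanged. This gives a correct form of the convergence statement sought in [1] and extends it to piecewise smooth and semialgebraic equations.

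Three limitations remain. The proof gives no explicit dependence of the iteration count on the dimension or the conditioning. It does not cover every semismooth map. The need for a change in the line search is shown only for geometrically decaying slack, so deterministic backtracking with polynomial slack and vanishing regularization remains undecided. No numerical experiments are reported.
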